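# ANALYTIC CENTER ESTIMATION UNDER FEEDBACK: WORST-CASE ANALYSIS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The convergence theory of the analytic center estimate keeps the noise a fixed margin inside the bound used by the estimator. We determine how much margin is needed when the regressors may depend on past outputs. We assume bounded, persistently exciting regressors and conditionally symmetric noise, so that least squares converges. For two or more parameters and a prescribed nonincreasing margin, the analytic center is guaranteed to converge if and only if the margin decays subexponentially. We find the worst-case asymptotic mean square output error as an explicit function of the decay exponent. Its maximum is $3-2\sqrt2$ for a unit noise bound. Corresponding finite-sample upper and lower bounds are proved. The extremal noise is independent but not identically distributed. We also show that under feedback a mixed analytic-arithmetic center can converge arbitrarily slowly with i.i.d. noise, while the analytic center converges exponentially on the same data.

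## 1. INTRODUCTION

The analytic center was proposed by Bai, Ye and Tempo [1] as a parameter estimate which, unlike least squares (LS), never contradicts a known noise bound. It applies to the system

$$y_i=q_i^T\theta+v_i,\qquad \|q_i\|\le\alpha,\qquad |v_i|<1,\tag{1.1}$$

with output $y_i$, regressor $q_i\in\mathbf R^m$, unknown parameter $\theta\in\mathbf R^m$ and noise $v_i$. The membership set is $\Omega_n=\{\hat\theta:|y_i-q_i^T\hat\theta|<1,\ i\le n\}$. When the regressors span $\mathbf R^m$, it has a unique analytic center

$$\theta_n^a=\arg\max_{\hat\theta\in\Omega_n}\sum_{i=1}^n\ln\big(1-(y_i-q_i^T\hat\theta)^2\big).\tag{1.2}$$

Bai, Fu, Tempo and Ye [2] (see also [3]) scale the noise so that $|v_i|\le\bar v$ for a constant $\bar v$ slightly below 1. Under persistent excitation, they find that $\theta_n^a\to\theta$ exactly when

$$\frac1n\sum_{i=1}^n\frac{v_iq_i}{1-v_i^2}\to0.\tag{1.3}$$

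They recommend the analytic center for the transient phase, and they introduce a mixed center to lower its cost.

Knight [4] later obtained limit distributions of the analytic center in regression without feedback. For i.i.d. noise with a tight bound, the whole membership set shrinks to $\theta$ [5]. Li et al. [6] gave rates for this in closed loop, and Zeng, Yu and Ozay [7] gave a minimax lower bound. These results do not say what the margin $1-\bar v$ costs when there is feedback and the noise level varies with time.

That cost is the subject of this paper. We measure the error and the margin by

$$\mathcal E_n=\frac1n\sum_{i=1}^n\big(q_i^T(\theta_n^a-\theta)\big)^2,\qquad k=(m-1)\log_2\frac1{1-\bar v}.\tag{1.4}$$

We allow $\bar v=1$, in which case $k=\infty$ for $m\ge2$ and $k=0$ for $m=1$. With $c_0=2-\sqrt2$, define

$$\Phi(c)=\frac{c(1-c)}{2-c}\quad(0\le c\le c_0),\qquad \Phi(c)=3-2\sqrt2\quad(c_0\le c\le\infty).\tag{1.5}$$

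This function is nondecreasing and $\frac12$-Lipschitz, and $\Phi(c)\sim c/2$ as $c\to0$.

In Section 2 we assume persistent excitation and conditionally symmetric noise, and we bound the worst-case $\mathcal E_n$ above and below by $\Phi(k/n)$, up to explicit remainders. This gives a necessary and sufficient condition on the margin for guaranteed convergence. In Section 3 we show that a mixed center can be arbitrarily slow even with i.i.d. noise, and we give weights that avoid the problem. In Section 4 we modify the second order example of [2] so that the analytic center has an explicit wrong limit.

Two known ideas enter our constructions. One is bisection, by which adaptively chosen thresholds can fit any sequence of signs. It is a standard example in online learning and in the theory of uniform martingale laws [8]. The other is that redundant inequalities repel the analytic center [9]. Lai and Wei [10] showed that feedback can make LS inconsistent, but their example has only logarithmic excitation. In our divergent examples the excitation is persistent and LS converges.

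## 2. WORST-CASE ANALYSIS

By an *experiment* we mean a joint law of the regressors and the noise obeying (1.1). We use two conditions.

**Condition 1:** There is $\beta>0$ such that, almost surely for all large $n$,

$$\frac1n\sum_{i=1}^nq_iq_i^T\ge\beta I.\tag{2.6}$$

**Condition 2:** Given $q_1,\dots,q_i$ and $v_1,\dots,v_{i-1}$, the law of $v_i$ is symmetric about zero.

**Remark 2.1** *Condition 2 holds for independent symmetric noise under any causal output feedback. Under both conditions, Azuma's inequality gives $\|\theta_n^{\rm LS}-\theta\|=O(\sqrt{\ln n/n})$ almost surely. If also $|v_i|\le\bar v$ for a constant $\bar v<1$, it gives (1.3).*

Throughout, $C$ denotes an absolute constant which may change from line to line. For an estimate $\theta+\delta$ we write $d_i=q_i^T\delta$. For $|v|<1$, let

$$g(v,d)=\frac{2d(v-d)}{1-(v-d)^2}=2-\frac{1-v}{1-v+d}-\frac{1+v}{1+v-d}\tag{2.7}$$

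if $|v-d|<1$, and $g(v,d)=-\infty$ otherwise. The last expression shows that $g$ is concave in $d$, that $g(v,0)=0$ and $g\le1$, and that $g\ge-1$ when $|d|\le(1-|v|)/2$. Differentiating the objective of (1.2) in the direction $\delta=\theta_n^a-\theta$ gives

$$\sum_{i=1}^ng(v_i,d_i)=0.\tag{2.8}$$

The proofs show that feedback can make about $k$ terms of this sum close to 1, and that it can do no better. The other samples must cancel these terms, which forces an error. We describe their contribution by

$$H(d)=\min\Big\{\frac{2d^2}{1-d^2},\,24\Big\}\quad(|d|<1),\qquad H(d)=24\quad(|d|\ge1),$$

which is a Lipschitz function.

**Lemma 2.1** *Let $v=\pm a$ with equal probabilities, where $0\le a<1$. For every $d$ and every $0<\lambda\le1/28$,*

$$\mathbf E\,2^{g(v,d)}\le1,\qquad \mathbf E\,e^{\lambda g(v,d)}\le e^{-\lambda(1-14\lambda)H(d)}.\tag{2.9}$$

**Proof:** By symmetry assume $d\ge0$. If $d<1-a$, put $x=d/(1-a)$ and $z=d/(1+a)$. Then $g(\pm a,d)=-\nu\pm\sigma$, where

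$$\nu=\frac{x^2}{1-x^2}+\frac{z^2}{1-z^2},\qquad\sigma=\frac x{1-x^2}-\frac z{1-z^2}\ge0.$$

We have $\sigma^2\le x^2/(1-x^2)^2\le\nu(1+\nu)$. Convexity of $t\mapsto1/(t^2-d^2)$ on $t>d$ gives $\nu\ge2d^2/(1-d^2)$. If $d\ge1-a$, then $g(-a,d)=-\infty$ and we put $\nu=\infty$. In every case $H(d)\le\nu':=\min\{\nu,24\}$.

Suppose $\nu\le1$. For all $0<\lambda<1$,

$$\mathbf Ee^{\lambda g}=e^{-\lambda\nu}\cosh\lambda\sigma\le e^{-\lambda(1-\lambda)\nu}.$$

This proves both claims, the first with $\lambda=\ln2$.

Suppose $\nu>1$. If $\nu$ is finite, then $g(a,d)\le x/(1+x)\le1/2$ and $g(-a,d)\le-1$, so $\mathbf E2^g\le(\sqrt2+1/2)/2<1$. If $\nu=\infty$, then $\mathbf E2^g\le(2+0)/2=1$. For the second claim, $g\le1$ implies $\sigma\le1+\nu$ when $\nu$ is finite. Hence, for finite or infinite $\nu$,

$$\mathbf Ee^{\lambda g}\le\tfrac12\big(e^\lambda+e^{-\lambda(1+2\nu)}\big)\le e^{-\lambda\nu'}\cosh\lambda(1+\nu')\le e^{-\lambda(1-14\lambda)\nu'}.$$

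The last step uses $(1+\nu')^2\le28\nu'$ on $[1,24]$. ∎

**Theorem 2.1** *Suppose Condition 2 holds, $n\ge3$, and $|v_i|\le\bar v$ for $i\le n$, where $\bar v\le1$ is deterministic. For $0<p<1$ and $0<\beta\le\alpha^2$, put*

$$\Lambda=m\log_2(n\alpha^2/\beta)+\log_2(1/p),\qquad k'=\min\{k,n\}.$$

*Outside an event of probability at most $p$, inequality (2.6) at time $n$ implies*

$$n\mathcal E_n\le n\Phi(k/n)+C\big(\sqrt{k'\Lambda}+\Lambda\big).\tag{2.10}$$

**Proof:** Rescale so that $\alpha=1$, and let $\delta=\theta_n^a-\theta$. Since $|d_i|<2$, (2.6) gives $\|\delta\|\le R:=2/\sqrt\beta$. We may assume $\|\delta\|\ge n^{-1/2}$, since otherwise $n\mathcal E_n\le1$.

*Step 1: discretization.* For $0<\epsilon\le1$, take an $\epsilon/(2nR)$-net of the unit sphere with at most $2m(1+4nR/\epsilon)^{m-1}$ points. Such a net exists by comparing the volume of a packing with that of a spherical shell. Let $\mathcal N(\epsilon)$ consist of these directions multiplied by the multiples of $n^{-3/2}$ in $(0,R]$. Then

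$$\log_2|\mathcal N(\epsilon)|\le(m-1)\log_2(1/\epsilon)+C\Lambda.$$

For $m=1$ we use both unit vectors. Then $\epsilon=0$ is allowed too, and the first term is absent.

The interval $[(1-2/n)\|\delta\|,(1-1/n)\|\delta\|]$ contains a multiple of $n^{-3/2}$. So some $x\in\mathcal N(\epsilon)$ has the form $x=\rho\delta+f/n$, with $1-2/n\le\rho\le1-1/n$ and $\|f\|\le\epsilon/2$. This is a convex combination of $\delta$, $f$ and $0$. The properties of $g$ listed after (2.7) give

$$|q_i^Tx-d_i|\le\frac5n\ \ \text{for all }i,\qquad g(v_i,q_i^Tx)\ge g(v_i,d_i)-\frac3n\ \ \text{if }1-|v_i|\ge\epsilon.\tag{2.11}$$

*Step 2: probability bounds.* Let $B=\{i\le n:1-|v_i|<1/n\}$, and let $A$ contain the other indices. Put

$$B_x=\{i\in B:|q_i^Tx|\ge6/n\},\qquad\lambda=\tfrac1{28}\sqrt{\Lambda/(k'+\Lambda)}.$$

With probability at least $1-p$, the following statements all hold. The first is omitted when $k=\infty$.

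(a) For all $x\in\mathcal N(1-\bar v)$, $\ \sum_Bg(v_i,q_i^Tx)\le k+C\Lambda$.

(b) For all $x\in\mathcal N(1/n)$, $\ \sum_A\big[g(v_i,q_i^Tx)+(1-14\lambda)H(q_i^Tx)\big]\le C\Lambda/\lambda$.

(c) For all $x\in\mathcal N(1/n)$, if $v_iq_i^Tx>0$ for every $i\in B_x$, then $|B_x|\le C\Lambda$.

To see this, fix $x$ and condition on the past, on $q_i$ and on $|v_i|$. This determines which of the sets contain $i$, and it leaves $v_i=\pm|v_i|$ with equal probabilities. For (a), (b) and (c) respectively, use the factors

$$2^{g(v_i,q_i^Tx)},\qquad e^{\lambda g(v_i,q_i^Tx)+\lambda(1-14\lambda)H(q_i^Tx)},\qquad 2\cdot\mathbf 1\{v_iq_i^Tx>0\}$$

for $i$ in $B$, $A$ and $B_x$, and the factor 1 otherwise. By Lemma 2.1 and symmetry, each factor has conditional mean at most 1. Each of the three products therefore has mean at most 1. Markov's inequality and a union bound prove (a)–(c).

*Step 3: the two groups of samples.* Take $x\in\mathcal N(1/n)$ satisfying (2.11). For $i\in B_x$, the number $d_i$ has the sign of $q_i^Tx$, and $|d_i|\ge1/n$. Since $|v_i|>1-1/n$ and $|v_i-d_i|<1$, the noise $v_i$ has this sign as well. Thus (c) applies, and

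$$\sum_Bd_i^2\le4|B_x|+n(11/n)^2\le C\Lambda.\tag{2.12}$$

Let $b=\min\{|B|,k\}\le k'$. From $g\le1$, statement (a), and (2.11) with $\epsilon=1-\bar v$, we get $\sum_Bg(v_i,d_i)\le b+C\Lambda$. By (2.8), it follows that $\sum_Ag(v_i,d_i)\ge-b-C\Lambda$. Now (b), (2.11) and the Lipschitz property of $H$ give

$$\sum_AH(d_i)\le\frac{b+C\Lambda/\lambda}{1-14\lambda}\le b+C\big(\sqrt{k'\Lambda}+\Lambda\big).\tag{2.13}$$

*Step 4: optimization.* For $0\le h\le\sqrt2-1$ and $|d|\le2$,

$$d^2\le h^2+\tfrac12(1-h)^2H(d).$$

Indeed, if $H(d)=24$ the right side exceeds 4. Otherwise the difference of the two sides is $(h-d^2)^2/(1-d^2)$. Sum this inequality over $A$, and use $|A|\le n-b$, (2.12) and (2.13):

$$n\mathcal E_n\le h^2(n-b)+\tfrac12(1-h)^2b+C\big(\sqrt{k'\Lambda}+\Lambda\big).$$

Choose $h=c/(2-c)$ with $c=\min\{b/n,c_0\}$. The first two terms then add up to $n\Phi(b/n)\le n\Phi(k/n)$. ∎

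We next construct the feedback that attains this bound. Let $m\ge2$, let $e_0,\dots,e_{m-1}$ be the standard basis, and write $\delta=(r,\xi_1,\dots,\xi_{m-1})$. There are $m-1$ *channels*. Step $l$ of channel $j$ is the *bisection sample*

$$q=e_j-a_{j,l}e_0,\qquad v=s_{j,l}(1-t_{j,l}),\qquad a_{j,l+1}=a_{j,l}+s_{j,l}\frac{2^{-l}}{4l},\qquad a_{j,1}=0.\tag{2.14}$$

Here the $s_{j,l}$ are independent fair signs and $0<t_{j,l}\le1/4$. We have $|a_{j,l}|<0.18$ and $\|q\|^2<1.04$.

The feedback needs only a nominal value $\theta_0$ with $\|\theta-\theta_0\|\le1/2$, because $s_{j,l}$ is then the sign of the observed quantity $y-q^T\theta_0$. All our examples work for every $\theta$ in this ball.

At a given time, let $a_j^*$ be the value of $a_{j,\cdot}$ after the latest step of channel $j$. Put

$$\zeta_j=\xi_j-a_j^*r,\qquad\mu_{j,l}=s_{j,l}(a_j^*-a_{j,l}).$$

The increments after step $l$ have total size at most $2^{-l}/(4(l+1))$. Therefore, whatever the signs,

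$$\frac{2^{-l}}{8l^2}\le\mu_{j,l}\le2^{-l-1}.\tag{2.15}$$

A bisection sample contributes $\ln(S(2-S))$ to (1.2) and imposes the constraint $0<S<2$, where

$$S=S_{j,l}=t_{j,l}+s_{j,l}\zeta_j+\mu_{j,l}r.\tag{2.16}$$

The derivative of all these contributions with respect to $r$, at fixed $\zeta$, is

$$P=\sum_{j,l}\mu_{j,l}\Big(\frac1{S_{j,l}}-\frac1{2-S_{j,l}}\Big).\tag{2.17}$$

**Lemma 2.2** *Let $\delta$ satisfy the constraints of all bisection samples, and let $|r|\le2$.*

*(i) If channel $j$ has two steps of opposite signs, both with $l\ge L$ and $t_{j,l}\le\tau$, then $|\zeta_j|\le\tau+2^{-L}$.*

*(ii) Suppose $\max_j|\zeta_j|\le1/4$ and $0<\eta\le1$. Let $J$ be a nonempty set of bisection samples with $t_{j,l}+|\zeta_j|\le\eta\mu_{j,l}$. Then $P\ge0$, $r>-\eta$ and $(r+\eta)P\ge|J|-2m$.*

**Proof:** For (i), $S>0$ gives $-s_{j,l}\zeta_j<\tau+2^{-L}$ at both steps. For (ii), (2.15) and (2.16) give $S\le1$, so every term of $P$ is nonnegative. On $J$ we have $0<S\le\mu_{j,l}(r+\eta)$. Thus $r+\eta>0$, and the corresponding term is at least $1/(r+\eta)-\mu_{j,l}$. Finally, $\sum\mu_{j,l}\le(m-1)/2$ and $r+\eta\le3$. ∎

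**Theorem 2.2** *Let $2\le m\le n$ and $0\le\bar v\le1$. There is a feedback experiment of length $n$ with independent symmetric noise, $|v_i|\le\bar v$ and $\alpha^2=1.04$, which satisfies (2.6) at time $n$ with some $\beta\ge1/n$ and has the following properties. For every $0<p<1$, with probability at least $1-p$,*

$$n\mathcal E_n\ge n\Phi(k/n)-Cm\log_2(n/p).\tag{2.18}$$

*On the same data, $\mathbf E\sum_{i\le n}(q_i^T(\theta_n^{\rm LS}-\theta))^2\le3m$.*

**Proof:** Let $K=\lfloor\min\{k,c_0n\}/(m-1)\rfloor$ and $N=(m-1)K$. Then $n\Phi(k/n)\le n\Phi(N/n)+m/2\le(N+m)/2$. If $K<2$, the bound (2.18) is trivial, and noise-free samples cycling through the basis suffice.

Otherwise, take $K$ steps in each channel with $t_{j,l}=2^{-K}\ge1-\bar v$. Then take $n-N$ samples with $q=e_0$ and $v=0$. Since $(\xi_j-ar)^2\ge\xi_j^2/2-0.04r^2$ for $|a|<0.18$, and $N\le c_0n$,

$$\sum_{i\le n}(q_i^T\delta)^2\ge(n-1.04N)r^2+\frac K2\|\xi\|^2\ge\frac K2\|\delta\|^2\quad\text{for all }\delta.\tag{2.19}$$

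This is (2.6) with $\beta=K/(2n)$. The LS sum is at most $(2/K)\|\sum q_iv_i\|^2$, whose mean is at most $2.08N/K\le3m$.

Now let $\delta=\theta_n^a-\theta$. The noise-free samples force $|r|<1$, and stationarity in $r$ at fixed $\zeta$ reads

$$P=(n-N)\frac{2r}{1-r^2}.\tag{2.20}$$

Put $L=\lceil\log_2(2m/p)\rceil$ and $K_1=K-L-4-\lceil3\log_2n\rceil$. If $K_1<1$, then (2.18) is again trivial, so assume $K_1\ge1$.

With probability at least $1-p$, both signs occur in the last $L$ steps of every channel. Lemma 2.2(i) then gives $|\zeta_j|\le2^{L-K}\le1/4$. By (2.15), every step $l\le K_1$ has $t_{j,l}+|\zeta_j|\le\mu_{j,l}/n$. Let

$$N'=(m-1)K_1-2m\ge N-Cm\log_2(n/p).$$

Lemma 2.2(ii) with $\eta=1/n$, together with (2.20), yields

$$2(n-N)r^2+2\ge N'(1-r^2).$$

Since $N'\le N$, we get $r^2\ge(N'-2)/(2n-N)$. Hence

$$n\mathcal E_n\ge(n-N)r^2\ge n\Phi(N/n)-\tfrac12(N-N'+2),$$

which proves (2.18). ∎

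**Remark 2.2** *Take $p=1/n$ and consider experiments with $\alpha^2/\beta\le2n$. Whenever $\min\{k,n\}/(m\ln n)\to\infty$, the two theorems identify the worst-case error as $(1+o(1))\Phi(k/n)$. If also $k=o(n)$, the worst-case value of $n\mathcal E_n$ is asymptotic to*

$$\frac{m-1}2\log_2\frac1{1-\bar v},$$

*against a mean of at most $3m$ for LS in the extremal experiment. Thus the transient of the analytic center can be worse than that of LS by an arbitrarily large factor, even with $\bar v<1$ as in [2].*

For an infinite horizon we let $t_{j,l}$ decrease with $l$.

**Lemma 2.3** *Use the channels in rotation, with $t_{j,l}=t_l:=2^{-l}/(4l^3)$. Suppose the number $N=N_n$ of bisection samples up to time $n$ is deterministic and tends to infinity. There are $\eta_n\to0$ such that, almost surely for all large $n$, every $\delta$ as in Lemma 2.2 satisfies*

$$N\max_j|\zeta_j|\le\eta_n,\qquad r>-\eta_n,\qquad(r+\eta_n)P\ge(1-\eta_n)N.$$

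**Proof:** Each channel has made $K$ or $K+1$ steps, where $K=\lfloor N/(m-1)\rfloor$. Put $L=\lceil\sqrt K\rceil$. Steps $K-L,\dots,K$ of a channel have equal signs with probability $2^{-L}$, which is summable in $K$. By the Borel–Cantelli lemma and Lemma 2.2(i), eventually $|\zeta_j|\le2^{L-K+1}$ for all $j$. For $L\le l\le K-2L$, (2.15) then gives

$$\frac{t_l+|\zeta_j|}{\mu_{j,l}}\le\frac2L+16K^22^{-L}\to0.$$

There are $N-o(N)$ such samples, so Lemma 2.2(ii) completes the proof. ∎

Fix deterministic bounds $0\le\bar v_1\le\bar v_2\le\dots\le1$. Let $k_n$ be the value of $k$ for $\bar v=\bar v_n$, and let $\kappa=\limsup k_n/n$. Call an experiment *admissible* if Conditions 1 and 2 hold and $|v_i|\le\bar v_i$ for all $i$.

**Theorem 2.3** *(a) Every admissible experiment has $\limsup\mathcal E_n\le\Phi(\kappa)$ almost surely.*

*(b) If $\kappa=0$, then $\theta_n^a\to\theta$ almost surely in every admissible experiment. If $\kappa>0$, there is an admissible experiment with independent noise in which $\theta_n^a\to\theta$ has probability zero.*

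*(c) For every $m\ge2$ and $0<c\le c_0$, there are bounds with $k_n/n\to c$ and an admissible experiment with independent noise in which, almost surely, $\theta_n^a$ converges and $\mathcal E_n\to\Phi(c)$.*

**Proof:** Part (a) follows from Theorem 2.1 with $p=n^{-2}$ and the Borel–Cantelli lemma. The first half of (b) follows because $\beta\|\theta_n^a-\theta\|^2\le\mathcal E_n$ for large $n$.

If $\kappa>0$, then $m\ge2$ and, for some $0<\gamma\le1$, we have $1-\bar v_n\le2^{-\gamma n}$ infinitely often. At odd times take noise-free samples cycling through the basis. This ensures Condition 1 and $|r|<1$. At an even time $i$, take the next bisection sample of Lemma 2.3 if its $t_l$ is at least $1-\bar v_i$. Otherwise take $q_i=0$ and $v_i=0$.

Since $t_l\ge2^{-5l}$, the inequality $1-\bar v_n\le2^{-\gamma n}$ permits all steps $l\le\gamma n/5$ from time $n$ onward. So $N_{3n}\ge\lfloor\gamma n/5\rfloor$ infinitely often. Lemma 2.3 gives $P\ge N/4$ at the analytic center for large $n$, and hence $\limsup P/n>0$ almost surely. If $\theta_n^a\to\theta$, however, the derivative of the noise-free terms is $o(n)$, and stationarity forces $P=o(n)$. This proves (b).

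For (c), take the bisection samples of Lemma 2.3 at the times with $\lfloor ci\rfloor>\lfloor c(i-1)\rfloor$. At all other times take $q=e_0$ and $v=0$. Then $N=\lfloor cn\rfloor$, and the computation (2.19) gives Condition 1. The deterministic bounds $\bar v_n=\max_{i\le n}|v_i|$ have $k_n=cn+O(\ln n)$.

By (2.20) and Lemma 2.3, we have $r\ge-o(1)$ and

$$2(1-c)r^2\ge c(1-r^2)-o(1).$$

In the other direction, (2.8) and $g\le1$ give $2(n-N)r^2\le N(1-r^2)$. Thus $r\to\sqrt{c/(2-c)}$, and each $\xi_j=\zeta_j+a_j^*r$ converges. The bisection samples contribute at most $\sum(|\zeta_j|+\mu_{j,l})^2=O(1)$ to $n\mathcal E_n$. Therefore $\mathcal E_n\to(1-c)c/(2-c)$. ∎

Enlarging the bounds in the example with $c=c_0$ shows that (a) is sharp for $\kappa>c_0$ as well. Part (b) allows margins as small as $1-\bar v_n=e^{-\sqrt n}$, for which the averages in (1.3) can be unbounded. For a scalar parameter, it requires nothing of the margin beyond $|v_i|<1$.

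## 3. MIXED APPROACH UNDER FEEDBACK

The mixed center $\theta_n^{\rm mix}$ of [2] maximizes

$$\sum_{i=1}^nw_{i,n}^a\ln\big(1-(y_i-q_i^T\hat\theta)^2\big)-\sum_{i=1}^nw_{i,n}^{\rm LS}(y_i-q_i^T\hat\theta)^2,\tag{3.21}$$

subject only to the constraints with $w_{i,n}^a>0$. Computation is saved by setting many of the $w_{i,n}^a$ to zero.

In Section 2 the two kinds of samples were distinguished by their noise levels. In (3.21) the weights can play that role, so the noise can be identically distributed.

**Theorem 3.1** *Let $m=2$. Let $(w_{i,n}^a,w_{i,n}^{\rm LS})$ be $(1,0)$ for even $i$ and $(0,1)$ for odd $i$. For every sequence $\rho_n\to0$, there is a feedback experiment satisfying Conditions 1 and 2, with i.i.d. symmetric noise in $(-1,1)$, such that almost surely for all large $n$,*

$$\|\theta_n^a-\theta\|\le2\cdot4^{-n},\qquad\|\theta_n^{\rm mix}-\theta\|\ge\rho_n.$$

**Proof:** By enlarging $\rho_n$, assume that it is nonincreasing and at least $n^{-1/4}$. Let $v_i=s_i(1-t_i)$, where the $s_i$ are independent fair signs. Let the $t_i$ be i.i.d. on $\{4^{-1},4^{-2},\dots\}$, independent of the signs, with

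$$F_n:=\text{Prob}\{t_i\le4^{-n}\}=200\rho_n^2\quad\text{for all large }n.$$

Use bisection samples at even times and $q_i=e_0$ at odd times. Condition 1 follows as in (2.19).

At time $n$, call sample $i\le n$ *tight* if $t_i\le4^{-n}$. We have $nF_n\ge\sqrt n$ for large $n$. The Chernoff and Hoeffding bounds and the Borel–Cantelli lemma show that, almost surely for large $n$:

- both signs occur among the tight odd samples, and among the tight bisection steps with $l\ge n/4$;
- at least $nF_n/20$ of the steps $l\le n/10$ are tight;
- the average $w$ of the $n_1=\lceil n/2\rceil$ odd noise samples satisfies $|w|\le n^{-1/3}$.

By the first property, every point of $\Omega_n$ has $|r|\le4^{-n}$ and $|\xi_1|\le1.18\cdot4^{-n}$. This proves the bound on $\theta_n^a$.

Now let $\delta=\theta_n^{\rm mix}-\theta$. Differentiating (3.21) in the direction $\delta$ gives

$$2n_1r(r-w)=\sum_{i\text{ even}}g(v_i,d_i)\le n_1,$$

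so $|r|\le2$. Lemma 2.2(i) gives $|\zeta_1|\le4^{-n}+2^{-n/4}$. By (2.15), for large $n$, Lemma 2.2(ii) applies to the tight steps $l\le n/10$ with $\eta=n^{-1/3}$. Stationarity in $r$ at fixed $\zeta_1$ reads $P=2n_1(r-w)$. Consequently

$$(n+1)\big(|r|+n^{-1/3}\big)^2\ge10n\rho_n^2-4.$$

For large $n$ this implies $|r|+n^{-1/3}\ge2\rho_n$, and hence $|r|\ge\rho_n$. ∎

**Remark 3.1** *Keeping every logarithmic term, with a small weight, avoids the failures of both sections. Take $w_{i,n}^a=1/n$ and $w_{i,n}^{\rm LS}=1$, so that $\theta_n^{\rm mix}\in\Omega_n$. As in the usual central path estimate, stationarity and $g\le1$ give $\sum d_i^2\le\frac12+\sum d_iv_i$. By the normal equations, $\sum d_iv_i=\sum d_iq_i^T(\theta_n^{\rm LS}-\theta)$. Hence, for all data obeying (1.1) with spanning regressors,*

$$\sum_{i\le n}\big(q_i^T(\theta_n^{\rm mix}-\theta)\big)^2\le1+\sum_{i\le n}\big(q_i^T(\theta_n^{\rm LS}-\theta)\big)^2.$$

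*So the errors found above are not the price of staying in the membership set.*

## 4. A SECOND ORDER EXAMPLE

The system simulated in [2] is $y_i=(u_i,u_{i-1})\theta+v_i$, with $\theta=(5,5)^T$ and input $1,0,1,0,\dots$. We keep this system and replace the zeros of the input by a small feedback signal:

$$u_{2l-1}=1,\qquad u_{2l}=-a_l,\qquad a_{l+1}=a_l+\frac{2^{-l}}{4l}\,\text{sign}(y_{2l}-q_{2l}^T\theta_0),\qquad l\ge1.$$

Here $u_0=a_0=a_1=0$ and $\|\theta_0-\theta\|\le1/2$. The noise is zero at odd times, and $v_{2l}=\pm(1-2^{-l}/(4l^3))$ with independent fair signs.

The regressors are $q_{2l}=(-a_l,1)^T$ and $q_{2l+1}=(1,-a_l)^T$. They satisfy

$$q_{2l}q_{2l}^T+q_{2l+1}q_{2l+1}^T\ge(1-|a_l|)^2I\ge0.67\,I.$$

Conditions 1 and 2 therefore hold, and LS converges to $\theta$. We claim that, with $a_\infty=\lim a_l$, almost surely

$$\theta_n^a\to\theta+\frac1{\sqrt3\,(1-a_\infty^2)}\begin{pmatrix}1\\a_\infty\end{pmatrix}.\tag{4.22}$$

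To verify this, note that the even samples are those of Lemma 2.3 and that the first sample forces $|r|<1$. At the odd times,

$$d_{2l+1}=(1-a_la^*)r-a_l\zeta.$$

Put $z=(1-a_\infty^2)r$. Since $\zeta\to0$ and $a_l\to a_\infty$, the average of $|d_i-z|$ over odd $i\le n$ tends to zero.

By (2.8) and $g\le1$, the average of $2d_i^2/(1-d_i^2)$ over odd $i\le n$ is at most 1. Jensen's inequality then gives $z^2\le1/3+o(1)$. In particular, for large $n$ we have $|d_i|\le0.7$ at every odd $i$. Stationarity in $r$ now reads

$$P=\sum_{2l+1\le n}(1-a_la^*)\frac{2d_{2l+1}}{1-d_{2l+1}^2}=\frac n2\Big((1-a_\infty^2)\frac{2z}{1-z^2}+o(1)\Big).$$

Lemma 2.3 yields $z\ge-o(1)$ and $2z^2/(1-z^2)\ge1-o(1)$. Thus $z\to1/\sqrt3$, which proves (4.22).

The estimate of the first parameter, whose true value is 5, therefore settles between 5.57 and 5.60 with probability one. Moreover, $k_n/n\to1/2$ and $\mathcal E_n\to1/6=\Phi(1/2)$. By Theorem 2.3(a), no experiment satisfying Conditions 1 and 2 with the same margins has a larger asymptotic value of $\mathcal E_n$.

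## 5. REFERENCES

[1] Bai, E. W., Y. Ye and R. Tempo, "Bounded error parameter estimation: a sequential analytic center approach," *IEEE Trans. Automatic Control*, **44**, 1107–1117, 1999.

[2] Bai, E. W., M. Fu, R. Tempo and Y. Ye, "Analytic center approach to parameter estimation: convergence analysis," *Proc. IEEE ICASSP*, vol. 4, 2293–2296, 1998.

[3] Bai, E. W., M. Fu, R. Tempo and Y. Ye, "Convergence results of the analytic center estimator," *IEEE Trans. Automatic Control*, **45**, 569–572, 2000.

[4] Knight, K., "On the asymptotic distribution of the analytic center estimator," *IMS Collections*, **7**, 123–133, 2010.

[5] Bai, E. W., H. Cho and R. Tempo, "Convergence properties of the membership set," *Automatica*, **34**, 1245–1249, 1998.

[6] Li, Y., J. Yu, L. Conger, T. Kargin and A. Wierman, "Learning the uncertainty sets of linear control systems via set membership: a non-asymptotic analysis," *Proc. ICML*, 2024; arXiv:2309.14648.

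[7] Zeng, X., J. Yu and N. Ozay, "System identification under bounded noise: optimal rates beyond least squares," arXiv:2503.16817, 2025.

[8] Rakhlin, A., K. Sridharan and A. Tewari, "Sequential complexities and uniform martingale laws of large numbers," *Probab. Theory Related Fields*, **161**, 111–153, 2015.

[9] Caron, R. J., H. J. Greenberg and A. G. Holder, "Analytic centers and repelling inequalities," *European J. Operational Research*, **143**, 268–290, 2002.

[10] Lai, T. L. and C. Z. Wei, "Least squares estimates in stochastic regression models with applications to identification and control of dynamic systems," *Ann. Statist.*, **10**, 154–166, 1982.
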